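# A Short Convergence Proof for H-Valued Continuous Robbins–Monro Processes under a Uniform Liapunov Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali and Elnagar [1], following the discrete-time work of Yin and Zhu [2], state that a continuous Robbins–Monro process with randomly varying truncations in a Hilbert space $H$ is truncated finitely often and converges with probability one. We give a short proof, under exactly their assumptions, when $H$ is finite-dimensional. In infinite dimension their statement is false, even for a linear mapping. There we prove it after adding one uniformity condition on the Liapunov functional. This condition follows from two bounds that their proof uses but their hypotheses omit, and examples show that neither bound suffices alone. We subtract the accumulated noise from the process, as Lelong [3] does in discrete time, and deduce both conclusions from a single first-order inequality.

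## 1. Formulation of the problem

Let $H$ be a real Hilbert space. We seek a zero $\theta$ of a mapping $f:H\to H$ observed with noise $\xi(t)$. Fix a restart point $x^*\in H$ and increasing positive bounds $M(n)\to\infty$, and put $t_0=0$. If $t_{n-1}<\infty$, the *$n$-th run* is a continuous solution of

$$x_n(t)=x^*-\int_{t_{n-1}}^t a(\tau)f(x_n(\tau))\,d\tau+\int_{t_{n-1}}^t a(\tau)\xi(\tau)\,d\tau, \tag{1.1}$$

stopped at the truncation time

$$t_n=\inf\{t\ge t_{n-1}:\|x_n(t)\|>M(n)\}.$$

The process is $x(t)=x_n(t)$ for $t_{n-1}\le t<t_n$. This method of truncation is due to Chen and Zhu [4].

**Remark 1.** As in [1], the runs are assumed to exist. Our results hold for every solution, so uniqueness is not needed. The counter $k_n$ of [1] has a finite limit $k$ exactly when the $k$-th run never ends. In that case $\|x(t)\|\le M(k)$ for all $t\ge t_{k-1}$. On the other hand, $\|x_n(t_n)\|\ge M(n)$ whenever $t_n<\infty$.

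## 2. Assumptions

The first four assumptions are those of [1].

**A1.** The gain $a$ is positive and continuous on $[0,\infty)$, with $a(t)\to0$ and $\int_0^\infty a=\infty$. For large $t$ it is differentiable, and $a'(t)=O(a(t)^2)$.

**A2.** The paths of $\xi$ are locally integrable (in the sense of Bochner or of Riemann), and $a(t)\int_0^t\xi\to0$ with probability one.

**A3.** $f(\theta)=0$, and $f$ is bounded and uniformly continuous on each bounded set.

**A4.** There is a functional $V:H\to\mathbb R$ of class $C^2$, bounded on bounded sets, with $V(\theta)=0$, with $V(x)\to\infty$ as $\|x\|\to\infty$, and with

$$V(x)>0,\qquad \langle V'(x),f(x)\rangle>0\qquad(x\ne\theta).$$

We use only that $V$ is $C^1$. The fifth assumption is a uniform version of the last inequality.

**A5.** For all $0<\delta<R$ there is $\lambda>0$ such that

$$\langle V'(x),f(x)\rangle\ge\lambda\,(1+\|V'(x)\|)\qquad\text{whenever }\delta\le\|x-\theta\|\le R.$$

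**Remark 2.** If $\dim H<\infty$, then A5 follows from A3 and A4, because the annulus is compact. In any dimension, A5 follows from these two properties together:

(i) $\langle V',f\rangle$ has a positive lower bound on each annulus $\delta\le\|x-\theta\|\le R$;

(ii) $V'$ is bounded on bounded sets.

The argument of [1] relies on both. Property (i) supplies its constant $\lambda$, and (ii) enters the estimate after its equation (3.5). Thus A5 asks for no more than that argument uses. Uniform conditions of this kind are customary (cf. [5], [6]).

The next two examples show that A1–A4 do not suffice, even with one of (i), (ii) added. In both, $H=\ell^2$ with orthonormal basis $(b_j)$, and

$$\theta=0,\qquad a(t)=\frac1{1+t},\qquad Ab_j=j^{-2}b_j,$$

where $A$ is a bounded linear operator. We divide $[0,\infty)$ into consecutive intervals $I_j=[\tau_{j-1},\tau_j)$ with $\int_{I_j}a=j^2$. The noise will be deterministic, piecewise continuous and bounded, and will tend to $0$. Hence A1 and A2 hold.

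**Example 1** (A1–A4 and (ii) hold, but both conclusions fail). Take $f=A$, $V(x)=\|x\|^2$, $x^*=0$, and $\xi=b_j/j$ on $I_j$. Then A3, A4 and (ii) are clear.

The coordinate $z=\langle x,b_j\rangle$ vanishes up to time $\tau_{j-1}$. If no truncation occurs in $[\tau_{j-1},\tau_j]$, then $z'=a\,(1/j-z/j^2)$ on $I_j$, so

$$z(\tau_j)=j\,(1-\exp(-1))>j/2.$$

A run that never ended would therefore be unbounded, contrary to Remark 1. So there are infinitely many truncations. Since $A\ge0$ and $a\|\xi\|\le1$, the norm of a run grows at rate at most $1$, so $t_n-t_{n-1}\ge M(n)$. Hence $t_n\to\infty$ and $\limsup_{t\to\infty}\|x(t)\|=\infty$.

**Example 2** (A1–A4 and (i) hold, but convergence fails). Put

$$g(x)=\big((\|x\|^2-1)^2+\langle Ax,x\rangle\big)^{1/4},\qquad f(x)=g(x)\,x,\qquad V(x)=\|x\|^2\int_0^1\frac{s\,ds}{g(sx)}.$$

The polynomial $g^4$ is positive everywhere, and is Lipschitz on bounded sets. So $f$ and $V$ are smooth, and A3 holds. For a unit vector $v$ and $\rho\ge0$,

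$$V(\rho v)=\int_0^\rho\frac{\sigma\,d\sigma}{g(\sigma v)},\qquad |\sigma^2-1|^{1/2}\le g(\sigma v)\le(1+\sigma^2)^{1/2}.$$

Thus $V$ is bounded on bounded sets and tends to infinity. Differentiation in $\rho$ gives $\langle V'(x),f(x)\rangle=\|x\|^2$, so A4 and (i) hold.

Take $x^*=b_1$ and $M(1)>1$. For $t\in I_j$ set

$$x(t)=\cos\varphi(t)\,b_j+\sin\varphi(t)\,b_{j+1},\qquad \varphi(t)=\frac{\pi}{2j^2}\int_{\tau_{j-1}}^t a,$$

and define $\xi=x'/a+f(x)$. On $I_j$ we have $\|\xi\|\le\pi/(2j^2)+j^{-1/2}$, so $\xi\to0$. The path $x$ solves (1.1), is never truncated, and stays at distance $1$ from $\theta$.

## 3. Main Results

We work on a fixed sample path for which A2 holds. Let $B(r)$ be the closed ball of radius $r$ about $\theta$, and let $m(r)=\sup_{B(r)}V$. By A4, $m(r)$ is finite and $m(r)\to0$ as $r\to0$. Put

$$e(t)=a(t)\int_0^t\xi,\qquad \eta(t)=-\frac{a'(t)}{a(t)^2}\,e(t),\qquad y_n(t)=x_n(t)-e(t).$$

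By A1 and A2, $e(t)\to0$ and $\eta(t)\to0$. For large $s\le t$ the derivative $a'$ is bounded on $[s,t]$, and integration by parts gives

$$\int_s^t a\xi=e(t)-e(s)+\int_s^t a\eta. \tag{3.1}$$

The following lemma says that, away from $\theta$, the value $V(y_n)$ falls in proportion to both the accumulated gain and the distance travelled.

**Lemma 3.1.** *Assume A1–A5, and let $0<\delta<R$. There are $\mu>0$ and $T<\infty$, independent of $n$, with the following property. If $T\le s\le t$ are times of the $n$-th run and $\delta\le\|y_n-\theta\|\le R$ on $[s,t]$, then*

$$V(y_n(s))-V(y_n(t))\ \ge\ \mu\Big(\int_s^t a+\|y_n(t)-y_n(s)\|\Big). \tag{3.2}$$

**Proof.** Take $\lambda$ from A5. Since $e,\eta\to0$ and $f$ is uniformly continuous on $B(R+1)$, we can choose $T$ so that (3.1) holds from $T$ on and

$$\|f(z+e(\tau))-f(z)-\eta(\tau)\|\le\lambda\qquad(z\in B(R),\ \tau\ge T).$$

Write $y=y_n$. By (1.1) and (3.1), $y$ is Lipschitz on $[s,t]$, and almost everywhere

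$$y'=-a\,(f(y)+h),\qquad h=f(y+e)-f(y)-\eta,\qquad \|h\|\le\lambda.$$

So $\|y'\|\le Ka$, where $K=\lambda+\sup_{B(R)}\|f\|$. As $V$ is $C^1$, the function $V(y)$ is also Lipschitz on $[s,t]$. By A5, almost everywhere,

$$-(V(y))'=a\,\langle V'(y),f(y)+h\rangle\ \ge\ \lambda a\ \ge\ \frac{\lambda}{1+K}\,(a+\|y'\|).$$

Integration gives (3.2) with $\mu=\lambda/(1+K)$. ∎

**Theorem 1.** *Assume A1–A5, or only A1–A4 if $\dim H<\infty$. Then, with probability one, there are finitely many truncations.*

**Proof.** Suppose that every $t_n$ is finite. We first check that $t_n\to\infty$. For large $n$, the $n$-th run has a first time $s_n$ at which $\|x_n-x^*\|=1$. If $L$ bounds $\|f\|$ on the closed unit ball about $x^*$, then (1.1) gives

$$1\le L\int_{t_{n-1}}^{s_n}a+\Big\|\int_{t_{n-1}}^{s_n}a\xi\Big\|.$$

If $t_n$ had a finite limit, the right side would tend to $0$ by continuity of indefinite integrals. Hence $t_n\to\infty$.

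Let $\delta=\|x^*-\theta\|+1$, and choose $R>\delta$ so that $V(z)>m(\delta)$ when $\|z-\theta\|=R$. Since $e\to0$ and $M(n)\to\infty$, for large $n$ the path $y_n$ starts in $B(\delta)$, after the time $T$ of Lemma 3.1, and ends outside $B(R)$. Let $t$ be its first time at distance $R$ from $\theta$, and let $s$ be its last time in $B(\delta)$ before $t$. Then (3.2) gives

$$m(\delta)<V(y_n(t))\le V(y_n(s))\le m(\delta),$$

a contradiction. ∎

**Theorem 2.** *Assume A1–A5, or only A1–A4 if $\dim H<\infty$. Then $\|x(t)-\theta\|\to0$ with probability one.*

**Proof.** By Theorem 1 there is a last run $x_k$. The path $y=y_k$ eventually stays in some ball $B(R)$. Fix $0<\delta<R$ and take $\mu$ from Lemma 3.1. Since $V\ge0$ and $\int^\infty a=\infty$, (3.2) forces $y$ to visit $B(\delta)$ at arbitrarily late times. We claim that, for all large $t$,

$$\mu\,(\|y(t)-\theta\|-\delta)\ \le\ V(y(t))\ \le\ m(\delta). \tag{3.3}$$

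This is clear if $y(t)\in B(\delta)$. Otherwise, apply (3.2) from the last visit to $B(\delta)$ up to $t$ to get the right inequality. Apply it from $t$ up to the next visit to get the left one.

The right inequality holds eventually for every $\delta$, so $V(y(t))\to0$. The left inequality, with $\delta$ and $\mu$ fixed, then gives $\limsup\|y(t)-\theta\|\le\delta$. Hence $y(t)\to\theta$, and $x(t)=y(t)+e(t)\to\theta$. ∎

**Remark 3** (earlier proofs). Subtracting the noise from the state is an old device (cf. [7], [8]; for a recent use see [9]). Crossing arguments for truncated processes go back to [4]. They are developed in [5] and, for continuous time in finite dimension, in [10].

The closest short proof known to us is Lelong's [3], for discrete time in $\mathbb R^d$ with $V(x)=\|x-\theta\|^2$. A Hilbert space argument on similar lines appears in [11]. Both the subtraction of the noise and the use of the last visit to a small ball occur in [3]. Bounding the length of a descent path by the fall of $V$ is also a familiar idea.

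The simplification here is that one substitution and one inequality, (3.2), give both theorems for a general $V$. Compared with [1], there is no estimate involving $V''$, no auxiliary time window, and no case distinction on whether $x(t)$ has a limit. Compared with [3], there is no second auxiliary process, no separate analysis of the truncation term, and no induction, although part of this saving comes from continuous time. The left half of (3.3) replaces the compactness usually used to pass from $V(y)\to0$ to $y\to\theta$.

## 4. Asymptotic property of the noise

The same proof identifies the noise paths for which the process converges. The condition is a continuous form of the decomposition condition studied in [12].

**Corollary.** *Assume A3–A5. Let $a$ be positive and continuous with $\int_0^\infty a=\infty$, and let $\xi$ be a locally integrable path. The process is truncated finitely often and converges to $\theta$ if and only if (3.1) holds, for all large $s\le t$, with some continuous $e\to0$ and some strongly measurable $\eta\to0$.*

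**Proof.** Section 3 used the remaining parts of A1 and A2 only to obtain such $e$ and $\eta$. This proves sufficiency. For necessity, take $e=x-\theta$ and $\eta=f(x)$ on the last run. Both tend to $0$, and (3.1) follows from (1.1). ∎

The asymptotic normality discussed in Section 4 of [1] is a separate question, which we do not treat.
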